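# Parameter-free stochastic first-order methods for relatively strongly convex problems without logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a function that is $\mu$-strongly convex and $M$-Lipschitz relative to a prox function on a compact convex set. Only unbiased subgradient estimates with variance at most $\sigma^2$ are available. The variance is measured in the dual of a seminorm in which the prox function is 1-strongly convex; for exact subgradients, any continuously differentiable convex prox function is allowed. We construct a method that receives only the set and the prox function, never evaluates the objective, and has expected error $O((M^2+\sigma^2)/(\mu N))$ after any number $N\ge2$ of oracle calls. This is the worst-case optimal order even when all constants are known. Earlier methods for nonsmooth stochastic problems with unknown $\mu$ lose a factor $\log N$ or a power of $\log\log N$, already in Euclidean space. The same construction covers inexact oracles, relatively smooth terms (with an additional error that decays polynomially, of any prescribed order), a class of strongly monotone operators, and uniformly convex functions in normed spaces. We also show that, under finite-variance noise in high dimension, no method with a reliable stopping rule can adapt to $\mu$.

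**Keywords:** adaptive method, relatively strongly convex functional, relatively Lipschitz-continuous functional, stochastic subgradient, inexact oracle, restarts

## 1. Introduction

The complexity of gradient-type methods can be bounded independently of the dimension, but the step sizes that attain these bounds depend on constants that are rarely known. The strong convexity parameter is particularly troublesome. Overestimating it can make stochastic approximation extremely slow [Nemirovski et al., 2009], while underestimating it worsens the guarantee proportionally. We ask how much must be lost when this parameter is unknown.

We work in the relative setting of [Bauschke, Bolte, Teboulle, 2017; Lu, Freund, Nesterov, 2018; Lu, 2019]. Let $V$ be the Bregman divergence of a convex prox function on a set $Q$. A function $f$ is relatively $\mu$-strongly convex and $M$-relatively Lipschitz-continuous if, for all $x,y\in Q$,

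$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu V(y,x),\tag{1}$$

$$\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}.\tag{2}$$

If $\mu$ is known, the error after $N$ steps is $O(M^2/(\mu N))$, and the analogous bound holds with stochastic subgradients [Hazan, Kale, 2014; Lu, 2019].

Our starting point is [Savchuk et al., 2022]. Its first algorithm uses exact subgradients and a target accuracy $\varepsilon$, but needs neither $\mu$, nor $M$, nor function values. It generates an $\varepsilon$-solution among its first $O\big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\big)$ iterates. The restart procedure proposed there to remove the logarithm takes $\mu$ and $M$ as input. Adaptation by means of exact function values is studied in [Kunstner et al., 2026].

With noisy subgradients, a logarithmic loss appears even in the classical setting. The adaptive method of [Juditsky, Nesterov, 2014, Theorem 6] knows the Lipschitz constant and the variance bound, and loses a factor $\log N$. Adaptive online methods also incur logarithmic factors [van Erven, Koolen, 2016; Cutkosky, Orabona, 2018]. The smallest loss known to us is a power of $\log\log N$, proved with high probability for Euclidean problems whose stochastic gradients have a known bound [Carmon, Hinder, 2022]. For a different unknown parameter, the distance to the solution of a convex problem, an unbounded loss is unavoidable [Carmon, Hinder, 2024].

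We prove that an unknown $\mu$ costs only an absolute constant. If $Q$ is compact and the noise satisfies (4) and (5) below, one method guarantees

$$\mathbb E f(\widehat x_N)-f_*\le C\,\frac{M^2+\sigma^2}{\mu N}\qquad\text{for all }N\ge2,\tag{3}$$

without being given $\mu$, $M$, $\sigma$, a target accuracy or an initial step size.

The obstacle is the following. As observations accumulate, a weak slope that was hidden by the noise may become visible. The method must then enlarge its steps by an unknown factor, and searching for this factor produces the logarithm. We avoid the search by estimating the slope, amplifying it, adding it to the objective, and calling the method itself on the perturbed problem. The displacement of the answer supplies the missing scale. Each level of the recursion makes two calls with a quarter of the sample size, so the total cost stays linear.

Section 2 introduces the notation. Section 3 describes a restart procedure, and Section 4 contains the recursive method and its analysis for operators. Section 5 derives the estimates for minimization. Section 6 concerns stopping rules. The longer proofs are in the appendices.

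Our contributions are the following.

- We prove (3). To our knowledge, it is new even for the Euclidean prox function with known $M$ and $\sigma$.
- Under the same assumptions on $Q$ and the noise, we extend it to the $(\delta,L,V,\mu)$-oracle of [Savchuk et al., 2022] with all parameters unknown. The error $\delta$ does not accumulate, and the term containing $L$ decays as $N^{-q}$ for any integer $q\ge1$ chosen in advance.
- We remove the logarithm from the adaptive expected-error bound of Juditsky and Nesterov for uniformly convex functions and quadratically growing prox functions.
- Juditsky and Nesterov asked whether adaptive procedures can be tuned to a fixed accuracy instead of a fixed budget. For finite-variance noise in high dimension, and procedures that must decide when to stop, we give a negative answer.

## 2. Basic definitions and notations

Let $Q\subset\mathbb R^n$ be compact and convex, and let $d$ be convex and continuously differentiable on $Q$. Put

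$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad D^2=\max_{x,y\in Q}V(y,x).$$

Conditions (1) and (2) themselves imply $V(y,x)+V(x,y)\le4M^2/\mu^2$, so finiteness of $D$ is automatic for this class. Fix a seminorm such that

$$V(y,x)\ge\tfrac12\|y-x\|^2\qquad\forall x,y\in Q,\tag{4}$$

and let $\|\xi\|_*=\sup\{\langle\xi,v\rangle:\|v\|\le1\}\in[0,\infty]$.

Let $G:Q\to\mathbb R^n$ be a Borel map, for example a selection of subgradients. An oracle call at $x$ returns $G(x)+\xi$, where, conditionally on everything preceding the answer,

$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|_*^2\le\sigma^2.\tag{5}$$

The distribution of $\xi$ may depend on $x$ and on the past. The seminorm is used only in the analysis. For an exact oracle one can take the zero seminorm, so that (4) imposes no condition on $d$.

Fix an integer $q\ge1$; the choice $q=1$ suffices for (3). We assume that there are $\mu>0$, $\delta\ge0$ and a function $\omega\ge0$ such that, for all $x,y,z\in Q$ and $s,t>0$,

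$$\langle G(x)-G(y),x-y\rangle\ge\mu\big(V(x,y)+V(y,x)\big)-\delta,\tag{6}$$

$$\langle G(y)-G(x),y-z\rangle\le t\big(V(y,x)+V(z,y)\big)+\omega(t),\tag{7}$$

$$\omega(t)\le\max\{1,(s/t)^q\}\,\omega(s).\tag{8}$$

In particular, $\omega$ is nonincreasing. Condition (7) combines the three-point inequality of [Cohen, Sidford, Tian, 2021] with the artificial inexactness of universal methods [Nesterov, 2015]. Appendix C shows that (1) and (2) imply (6)–(8) with $\delta=0$ and $\omega(t)=16M^2/t$.

A *design* $\pi$ is a finitely supported probability distribution on $Q$, and $\bar\pi$ is its mean. For a known vector $h$, define the *regularizer* and the *residual* of $\pi$ by

$$R_\pi(u)=\sum_x\pi(x)V(u,x),\qquad \ell_\pi^h(u)=\sum_x\pi(x)\langle G(x)+h,x-u\rangle.$$

Designs play the role of the accuracy certificates of [Nemirovski, Onn, Rothblum, 2010].

**Lemma 1.** *For any designs $\pi,\tau$, any vector $h$ and any $u\in Q$, the following statements hold.*

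(a) *$R_\pi$ is convex, and $\frac12\sum_x\pi(x)\|u-x\|^2\le R_\pi(u)\le D^2$.*

(b) *Let $P$ be the sum of an affine function and $\beta R_\pi$, where $\beta\ge0$. If $v$ minimizes $P$ on $Q$, then $P(u)\ge P(v)+\beta V(u,v)$.*

(c) $\mu\sum_y\tau(y)R_\pi(y)+\mu\sum_x\pi(x)R_\tau(x)\le\ell_\pi^h(\bar\tau)+\ell_\tau^h(\bar\pi)+\delta$.

(d) $\mu D^2\le2\delta+2\omega(\mu/2)$.

*Proof.* The function $R_\pi-d$ is affine. Together with (4) this gives (a), and together with first-order optimality it gives (b). For (c), average (6) over $\pi\times\tau$; the terms containing $h$ cancel. For (d), combine (6) and (7) with $z=x$ and $t=\mu/2$. □

By (a) and (b),

$$\|u-z\|^2\le2R_\pi(u)\qquad\text{if }z=\bar\pi\text{ or }z\in\arg\min_Q R_\pi.\tag{9}$$

Throughout, $C$ denotes positive constants that depend only on $q$, and $t_+=\max\{t,0\}$. Minima and maxima in $u$ are taken over $Q$, and minimizers are selected measurably.

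## 3. Restarted procedure with an adaptively selected radius

The method works with *states* $(\pi,a,\rho)$. Here $\pi$ is a design, $a$ is a known affine function that estimates $\ell_\pi^h$, and $\rho\ge0$ is a radius measured in the units of $V$. To each state we attach the observable number

$$U=\max_u a(u)_+.$$

The first procedure estimates the residual of a given design from fresh observations.

**Algorithm 1.** $\mathrm{Sample}(\pi,h,m)$

1. At each point $x$ in the support of $\pi$, make $\lceil m\pi(x)\rceil$ oracle calls. Let $\widehat g(x)$ be the average of the answers.

**Ensure:** $\widehat a(u)=\sum_x\pi(x)\langle\widehat g(x)+h,x-u\rangle$.

The second procedure is a variant of dual extrapolation [Nesterov, 2007] in which the regularization decreases almost to zero. Its schedule reverses in time the usual one for strongly convex problems; compare [Kim et al., 2023]. Put

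$$w_k=\frac{(m+2-k)^q}{\sum_{i=2}^{m+1}i^q}\quad(1\le k\le m+1),\qquad b_k=\sum_{i=k+1}^{m+1}w_i\quad(0\le k\le m).$$

Then $w_1+\dots+w_m=1$ and $w_{m+1}\le m^{-q}$.

**Algorithm 2.** $\mathrm{Trial}(\pi,h,\lambda,m)$

1. Set $p_0=0$ and choose $x_1\in\arg\min_u R_\pi(u)$.
2. **For** $k=1,\dots,m$:
   - Obtain an answer $g_k'$ at $x_k$, and choose
   $$y_k\in\arg\min_u\{\langle p_{k-1}+w_k(g'_k+h),u\rangle+\lambda b_kR_\pi(u)\}.$$
   - Obtain an answer $g_k$ at $y_k$, set $p_k=p_{k-1}+w_k(g_k+h)$, and choose
   $$x_{k+1}\in\arg\min_u\{\langle p_k,u\rangle+\lambda b_kR_\pi(u)\}.$$
   - Set $e_k=w_k\langle g_k-g_k',y_k-x_{k+1}\rangle-\lambda b_k\big(V(y_k,x_k)+V(x_{k+1},y_k)\big)$.
3. Choose $y_{m+1}\in\arg\min_u\langle p_m,u\rangle$. Set $e=\sum_{k=1}^me_k$ and $\Sigma=\sum_{k=1}^{m+1}w_kR_\pi(y_k)$.
4. Let $\tau$ place mass $w_k$ at $y_k$ for $k\le m$. Compute $\widetilde a=\mathrm{Sample}(\tau,h,m)$ and set $a_\tau(u)=\widetilde a(x_1)+\langle p_m,x_1-u\rangle$.

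**Ensure:** $\tau$, $a_\tau$, $e$, $\Sigma$.

The number $e$ measures the error caused by long steps, and $\Sigma$ measures how far the iterates have moved. A comparison of the step size with the observed displacement also underlies [Carmon, Hinder, 2022].

**Algorithm 3.** $\mathrm{Restarts}((\pi,a,\rho),h,m)$

**Repeat** the following steps $r=2q+6$ times.

1. If $U\rho=0$, go to step 5.
2. Set $\lambda=U/(8\rho)$ and run $\mathrm{Trial}(\pi,h,\lambda,m)$.
3. If $e<\lambda\rho$ and $\Sigma>\rho$, **stop** and return the current state.
4. Replace $(\pi,a)$ by $\big(\frac14\pi+\frac34\tau,\ \frac14a+\frac34a_\tau\big)$ if this decreases $U$.
5. Replace $\rho$ by $\rho/2$.

**Ensure:** the current state.

## 4. Universal method for relatively strongly monotone operators

Algorithm 3 can only decrease the radius. The second recursive call below determines how much to increase it beforehand.

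**Algorithm 4.** $\mathrm{Solve}(j,h)$

**Require:** an integer $j\ge0$ and a vector $h$. Put $m=4^j$.

**If** $j=0$:

1. Obtain an answer $g'$ at a fixed point $x\in Q$, and choose $y\in\arg\min_u\langle g'+h,u\rangle$.
2. Obtain an answer $g$ at $y$, and choose $z\in\arg\min_u\langle g+h,u\rangle$.
3. Return the point mass at $y$, the function $a(u)=\langle g+h,y-u\rangle$, and $\rho=V(y,x)+V(z,y)$.

**If** $j\ge1$:

1. Compute $(\pi_1,a_1,\rho_1)=\mathrm{Solve}(j-1,h)$.
2. Compute $\widehat a=\mathrm{Sample}(\pi_1,h,m)$ and put $p=-\nabla\widehat a$.
3. Compute $(\pi_2,a_2,\rho_2)=\mathrm{Solve}(j-1,h+15p)$.
4. Set
$$\pi_0=\frac{15\pi_1+\pi_2}{16},\qquad a_0(u)=\frac{15\,\widehat a(\bar\pi_2)+a_2(u)}{16},\qquad\rho_0=8\big(\rho_1+\rho_2+R_{\pi_1}(\bar\pi_2)\big).$$
5. Return $\mathrm{Restarts}((\pi_0,a_0,\rho_0),h,m)$.

Let us count oracle calls. The support of the output at level $j$ lies in the union of two supports from level $j-1$ and at most $r4^j$ new points. By induction, its size is at most $2r4^j$. Step 2 therefore costs at most $(1+r/2)m$ calls, and each trial costs at most $4m$. The maximal number $N_j$ of calls satisfies $N_0=2$ and $N_j\le2N_{j-1}+5r4^j$. Hence $N_j\le10r4^j$.

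For $N\ge2$, let $j(N)$ be the largest $j\ge1$ with $10r4^j\le N$, or $0$ if there is none. Let $\pi^N$ be the design returned by $\mathrm{Solve}(j(N),0)$, and let $\widehat x_N$ be its mean. Since $\mathrm{Solve}(j,0)$ begins with $\mathrm{Solve}(j-1,0)$, a single run produces all these points, and $N$ need not be known in advance.

**Theorem 1.** *Let $Q$ be compact and convex, and let (4)–(8) hold. For every $N\ge2$, the design $\pi^N$ is computed with at most $N$ oracle calls and satisfies*

$$\mathbb E\max_{u\in Q}\big\{\ell^0_{\pi^N}(u)-\mu R_{\pi^N}(u)\big\}\le C\Big(\delta+\omega(\mu N)+\frac{\sigma^2}{\mu N}\Big),\tag{10}$$

*where $C$ depends only on $q$.*

The proof is in Appendix B. The method uses only $Q$, $d$ and $q$, so (10) holds simultaneously for all admissible $\mu,\delta,\omega,\sigma$.

REMARK 1. By (6), $\langle G(u),\bar\pi-u\rangle\le\ell^0_\pi(u)-\mu R_\pi(u)+\delta$. Thus a bound of the form (10) also holds for the expected gap $\mathbb E\sup_u\langle G(u),\widehat x_N-u\rangle$ of the variational inequality with operator $G$.

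REMARK 2. Every auxiliary problem consists of minimizing a linear function plus a nonnegative multiple of $d$ over $Q$. The method solves $O(N)$ such problems.

## 5. Estimates for relatively strongly convex and uniformly convex functions

**Definition 1.** A pair $(f_\delta,G)$ is a *$(\delta,L,M,\mu)$-model* of $f$ if, for all $x,y\in Q$,

$$\mu V(y,x)\le f(y)-f_\delta(x)-\langle G(x),y-x\rangle\le LV(y,x)+4M\sqrt{V(y,x)}+\delta.\tag{11}$$

Here $\mu>0$ and $\delta,L,M\ge0$. For $M=0$ this is the $(\delta,L,V,\mu)$-oracle of [Savchuk et al., 2022], which extends that of [Devolder, Glineur, Nesterov, 2013]. Our method never requests the values $f_\delta(x)$. Write $f_*=\inf_Qf$.

**Theorem 2.** *Let $Q$ be compact and convex, let (4) and (5) hold, and let $N\ge2$.*

(i) *If $(f_\delta,G)$ is a $(\delta,L,M,\mu)$-model of a Borel function $f$, then*

$$\mathbb Ef(\widehat x_N)-f_*\le C\left(\delta+\frac{M^2+\sigma^2}{\mu N}+LD^2\Big(\frac L{\mu N}\Big)^q\right),\tag{12}$$

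*where $C$ depends only on $q$.*

(ii) *If $f$ satisfies (1) and (2) with the subgradients $\nabla f=G$, then the method with $q=1$ satisfies (3) with an absolute constant $C$.*

The proof is in Appendix C.

REMARK 3. For $N\ge1+\sigma^2/M^2$, the order of (3) matches the classical lower bounds for high-dimensional Euclidean problems with known parameters [Nemirovsky, Yudin, 1983; Agarwal et al., 2012]. For relatively smooth functions, where $M=\delta=0$, the leading term of (12) is $\sigma^2/(\mu N)$. The method therefore adapts to the noise level as well.

To cover the setting of [Juditsky, Nesterov, 2014], let $\|\cdot\|$ be a norm. Let $d_0:\mathbb R^n\to\mathbb R$ be 1-strongly convex in this norm, with $0\le d_0(x)\le\frac\Omega2\|x\|^2$. Run Algorithms 1–4 with $q=1$ and the substitutions

$$V(y,x):=\tfrac12\|y-x\|^2,\qquad R_\pi(u):=\sum_x\pi(x)\,d_0(u-x).\tag{13}$$

**Theorem 3.** *Let $Q$ be compact and convex, let (5) hold, and let $\|G(x)\|_*\le M$ on $Q$. Suppose that, for some $\kappa>0$ and $\gamma\ge2$,*

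$$f(y)\ge f(x)+\langle G(x),y-x\rangle+\tfrac\kappa2\|y-x\|^\gamma\qquad\forall x,y\in Q.$$

*Then, for all $N\ge2$, the method with the substitutions (13) satisfies*

$$\mathbb Ef(\widehat x_N)-f_*\le C\left(\frac{\Omega\,(M^2+\sigma^2)}{\kappa^{2/\gamma}N}\right)^{\frac{\gamma}{2(\gamma-1)}}$$

*with an absolute constant $C$. The method uses none of $\kappa,\gamma,M,\sigma,\Omega$.*

The proof is in Appendix D. Up to the constant, this is the bound that Juditsky and Nesterov obtain with all parameters known. Their adaptive bound has $N/\log_2N$ in place of $N$.

## 6. Lower bound for methods with a stopping criterion

For an exact oracle, $a=\ell^h_\pi$ in every state. If $G$ is a subgradient selection of a convex $f$ and $h=0$, the observable number $U$ then bounds $f(\bar\pi)-f_*$. With noise, the accuracy reached by the method cannot be certified at a comparable cost.

**Theorem 4.** *Let $0<\varepsilon\le1/16$ and $n\ge\varepsilon^{-4}$, and let $Q$ be the Euclidean unit ball in $\mathbb R^n$. Consider a possibly randomized method that observes only stochastic subgradients at points of $Q$. Suppose that, with probability at least $3/4$, it stops and returns an $\varepsilon$-solution whenever $f$ is 2-Lipschitz and strongly convex with some positive parameter, and (5) holds in the Euclidean norm with $\sigma=1$.*

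*Then, on $f_0(x)=\frac12\|x\|_2^2$ with exact gradients, the method makes more than $\lfloor1/(256\varepsilon^2)\rfloor$ calls with probability at least $1/2$.*

The proof is in Appendix E. On $f_0$, our method reaches expected error $\varepsilon$ in $O(1/\varepsilon)$ calls under any noise with $\sigma\le1$. In particular, (3) cannot be obtained by repeatedly certifying an accuracy and then halving it.

## 7. Conclusions

For relatively strongly convex and relatively Lipschitz-continuous problems on a compact convex set, with noise satisfying (4) and (5), the optimal order of the expected error is attainable without knowing any constant of the objective or the noise. In high dimension, recognizing that an accuracy $\varepsilon$ has been reached can require order $\varepsilon^{-2}$ calls even when reaching it requires only order $\varepsilon^{-1}$.

The constants in our proofs are large, and we make no claim about practical efficiency. Auxiliary problems are assumed to be solved exactly. For exact relatively smooth problems, (12) gives polynomial convergence of any prescribed order, whereas backtracking methods converge linearly. Finally, the noise is measured in one fixed seminorm. We do not know whether (3) remains attainable under the point-dependent stochastic condition of [Lu, 2019].

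## Appendix A. Auxiliary estimates

Expectations in this appendix are conditional on everything that precedes the procedure under consideration. Thus $\pi$, $h$, $\lambda$ and $\rho$ are fixed. Write $R=R_\pi$, and let $c$ minimize $R$ on $Q$.

**Lemma 2.** *Let $\xi_k$ be the errors of successive oracle calls at points $y_k$, each chosen on the basis of the past. Other calls may occur in between. Let $w_k\in[0,\bar w]$ be fixed weights with sum $1$, and put $\bar\xi=\sum_kw_k\xi_k$. For $\nu,\rho>0$ and $z\in\{c,\bar\pi\}$,*

$$\mathbb E\max_u\big\{|\langle\bar\xi,u-c\rangle|-\nu(R(u)-R(c))\big\}\le\frac{\sigma^2\bar w}{\nu},\tag{14}$$

$$\mathbb E\,\frac{\rho\,\big(\sum_kw_k\langle\xi_k,y_k-z\rangle\big)^2}{\big(\rho+\sum_kw_kR(y_k)\big)^2}\le2\sigma^2\bar w.\tag{15}$$

*Moreover, $\widehat a=\mathrm{Sample}(\pi,h,m)$ satisfies*

$$\mathbb E\max_u\big(|\widehat a(u)-\ell_\pi^h(u)|-\nu R(u)\big)_+\le\frac{2\sigma^2}{\nu m}.\tag{16}$$

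*Proof.* For (14) we use the auxiliary-sequence argument of [Nemirovski et al., 2009]. Let

$$\Phi(\theta)=\max_u\{\langle\theta,u-c\rangle-\nu(R(u)-R(c))\},$$

with maximizer $u_\theta$. Then $\Phi\ge0$ and $\Phi(0)=0$. Lemma 1(b) and (4) give

$$\Phi(\theta+v)\le\Phi(\theta)+\langle v,u_\theta-c\rangle+\frac{\|v\|_*^2}{2\nu}.$$

Apply this to the partial sums of $\pm\bar\xi$. The linear terms have zero mean, so $\mathbb E\Phi(\pm\bar\xi)\le\sigma^2\bar w/(2\nu)$. The maximum in (14) is nonnegative and at most $\Phi(\bar\xi)+\Phi(-\bar\xi)$.

For (15), let $Z_k$ and $S_k$ be the partial sums of $w_i\langle\xi_i,y_i-z\rangle$ and $w_iR(y_i)$, respectively. The number $S_k$ is known before $\xi_k$ is drawn. By (9), the conditional mean of $Z_k^2$ is at most $Z_{k-1}^2+2\sigma^2\bar w(S_k-S_{k-1})$. Therefore

$$\mathbb E\frac{Z_k^2}{(\rho+S_k)^2}\le\mathbb E\frac{Z_{k-1}^2}{(\rho+S_{k-1})^2}+2\sigma^2\bar w\,\mathbb E\frac{S_k-S_{k-1}}{(\rho+S_k)^2}.$$

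The last fractions sum to at most $\int_0^\infty(\rho+s)^{-2}ds=1/\rho$.

In Algorithm 1 every observation has weight at most $1/m$. The error $\eta=\widehat a-\ell_\pi^h$ has the form $\eta(u)=\eta(c)-\langle\bar\xi,u-c\rangle$. Orthogonality of martingale differences and Lemma 1(a) give $\mathbb E\eta(c)^2\le2\sigma^2R(c)/m$. Since $(|s|-t)_+\le s^2/(4t)$ for $t>0$,

$$\mathbb E\big(|\eta(c)|-\nu R(c)\big)_+\le\frac{\sigma^2}{2\nu m}.$$

This also holds when $R(c)=0$, because then $\eta(c)=0$ almost surely. Adding (14) proves (16). □

Next, let $g'=G(x)+\xi'$ and $g=G(y)+\xi$. Inequality (7) with parameter $t/2$, together with (4) and Young's inequality, gives

$$\langle g-g',y-z\rangle\le t\big(V(y,x)+V(z,y)\big)+\omega(t/2)+\frac{\|\xi-\xi'\|_*^2}{t}\tag{17}$$

for all $z\in Q$ and $t>0$.

**Lemma 3.** *Fix $\lambda,\rho>0$ and run $\mathrm{Trial}(\pi,h,\lambda,m)$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le C\sigma^2/m$ such that*

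$$e\le C_0\,\omega(\lambda m)+\zeta^2/\lambda,\tag{18}$$

$$\max\Big\{\max_ua_\tau(u),\ \ell_\tau^h(\bar\pi)\Big\}\le e+\lambda\Sigma+\zeta\,\frac{\rho+\Sigma}{\sqrt\rho},\tag{19}$$

*where $C_0\ge1$ depends only on $q$. Furthermore, for every $\nu>0$, the variable*

$$W(\nu)=\max_u\big(|a_\tau(u)-\ell^h_\tau(u)|-\nu R_\pi(u)-\nu R_\tau(u)\big)_+$$

*satisfies $\mathbb EW(\nu)\le C\sigma^2/(\nu m)$.*

*Proof.* **The bound on $e$.** For $k\le m$, put $i=m+2-k\in[2,m+1]$. Comparing sums with integrals, we obtain

$$w_k\le\frac{(q+1)i^q}{m^{q+1}}\le\frac Cm,\qquad\frac{b_k}{w_k}\ge\frac{(i-1)^{q+1}}{(q+1)i^q}\ge\frac iC.$$

By (8), $\omega(\lambda b_k/(2w_k))\le C(m/i)^q\omega(\lambda m)$. Since $q\ge1$, it follows that

$$\sum_{k=1}^mw_k\,\omega\Big(\frac{\lambda b_k}{2w_k}\Big)\le C_0\,\omega(\lambda m),\qquad\sum_{k=1}^m\frac{w_k^2}{b_k}\le\frac Cm.$$

Let $\xi_k,\xi_k'$ be the errors in $g_k,g_k'$. Apply (17) with $t=\lambda b_k/w_k$, multiply by $w_k$ and sum. This gives (18) with $\zeta^2$ replaced by

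$$\zeta_1^2=\sum_{k=1}^m\frac{w_k^2}{b_k}\|\xi_k-\xi_k'\|_*^2,\qquad\mathbb E\zeta_1^2\le\frac{C\sigma^2}m.$$

**The observed residual.** Put $P_k(u)=\langle p_k,u\rangle+\lambda b_kR(u)$ and $P_k'(u)=P_k(u)+w_k\langle g_k'-g_k,u\rangle$. These functions are minimized by $x_{k+1}$ and $y_k$, respectively. By Lemma 1(b),

$$P_k(x_{k+1})\ge P_k'(y_k)+\lambda b_kV(x_{k+1},y_k)+w_k\langle g_k-g_k',x_{k+1}\rangle,$$

$$P_k'(y_k)\ge P_{k-1}(x_k)+\lambda b_{k-1}V(y_k,x_k)+w_k\langle g_k'+h,y_k\rangle-\lambda w_kR(y_k).$$

Adding these inequalities and using $b_{k-1}\ge b_k$, we get

$$P_k(x_{k+1})\ge P_{k-1}(x_k)+w_k\langle g_k+h,y_k\rangle-\lambda w_kR(y_k)-e_k.$$

Also, $P_0(x_1)\ge0$, and for every $u\in Q$,

$$P_m(x_{m+1})\le P_m(y_{m+1})\le\langle p_m,u\rangle+\lambda w_{m+1}R(y_{m+1}).$$

Summation over $k$ yields

$$A(u):=\sum_{k=1}^mw_k\langle g_k+h,y_k-u\rangle\le e+\lambda\Sigma\qquad\forall u\in Q.\tag{20}$$

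**The noise.** Take $c=x_1$, and put $Z(z)=A(z)-\ell_\tau^h(z)=\sum_{k\le m}w_k\langle\xi_k,y_k-z\rangle$. By (15), there is $\zeta_2\ge0$ with $\mathbb E\zeta_2^2\le C\sigma^2/m$ and

$$\max\{|Z(c)|,|Z(\bar\pi)|\}\le\zeta_2(\rho+\Sigma)/\sqrt\rho.$$

Let $\eta=\widetilde a(c)-\ell_\tau^h(c)$ and $s=\sum_{k\le m}w_k\|y_k-c\|^2$. The calls in step 4 are made after $\tau$ has been determined. Hence, conditionally on steps 1–3, $\mathbb E\eta^2\le\sigma^2s/m$. We can therefore write $|\eta|=\zeta_3\sqrt s$ with $\mathbb E\zeta_3^2\le\sigma^2/m$.

By (9), $\sqrt s\le\sqrt{2\Sigma}\le(\rho+\Sigma)/\sqrt\rho$. Now

$$a_\tau(u)=A(u)+\eta-Z(c),\qquad\ell_\tau^h(\bar\pi)=A(\bar\pi)-Z(\bar\pi).$$

In view of (20), both (18) and (19) hold with $\zeta=\zeta_1+\zeta_2+\zeta_3$.

Finally, $a_\tau(u)-\ell_\tau^h(u)=\eta+\langle\sum_kw_k\xi_k,c-u\rangle$. Lemma 1(a) and (9) give $s\le4(R_\tau(u)+R(u))$ for every $u$. Consequently,

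$$|\eta|\le\frac\nu2\big(R_\tau(u)+R(u)\big)+\frac{2\zeta_3^2}\nu.$$

Together with (14) at parameter $\nu/2$, this proves the bound on $\mathbb EW(\nu)$. □

## Appendix B. The proof of Theorem 1

Put $\Delta=8\cdot16^qC_0$. For a state at level $j$, with $m=4^j$ and shift $h$, define

$$Y(\nu)=\max_u\big(|a(u)-\ell_\pi^h(u)|-\nu R_\pi(u)\big)_+,\qquad T(\nu)=\big(U-\nu\rho-\Delta\omega(\nu m)\big)_+.$$

Thus, for all $\nu>0$ and $u\in Q$,

$$\ell_\pi^h(u)\le U+\nu R_\pi(u)+Y(\nu),\qquad U\le\nu\rho+\Delta\omega(\nu m)+T(\nu).\tag{21}$$

Let $\varepsilon_j=\delta+\omega(\mu m)+\sigma^2/(\mu m)$. By (8), $\varepsilon_{j-1}\le4^q\varepsilon_j$.

We show that there are constants $K_1,K_2,K_3$, depending only on $q$, such that for all $j$, $h$ and $\nu>0$ the output of $\mathrm{Solve}(j,h)$ satisfies

$$\mathbb EY(\nu)\le\frac{K_1\sigma^2}{\nu m},\tag{22}$$

$$\mathbb ET(\nu)\le\frac{K_2\sigma^2}{\nu m},\tag{23}$$

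$$\mu\,\mathbb E\rho\le K_3\varepsilon_j.\tag{24}$$

The expectations are conditional on the history preceding the call, so these statements also apply to the random shift $h+15p$. We prove them in this order, each by induction on $j$.

**Level zero.** By Lemma 1(a), $Y(\nu)\le\|\xi\|_*^2/(2\nu)$, where $\xi$ is the error in $g$. The choice of $y$ gives $U=a(z)\le\langle g-g',y-z\rangle$. Hence (17) and (8) yield $T(\nu)\le\|\xi-\xi'\|_*^2/\nu$. Finally, $\rho\le2D^2$, and Lemma 1(d) gives $\mu\rho\le C\varepsilon_0$.

**Notation for the induction step.** Let $j\ge1$. Subscripts $1$ and $2$ refer to the outputs of the two recursive calls; their quantities $T_i$ are defined with $m/4$ in place of $m$. Subscript $0$ refers to the state formed in step 4 of Algorithm 4. Write

$$R_i=R_{\pi_i},\qquad z_i=\bar\pi_i,\qquad\ell_1=\ell_{\pi_1}^h,\qquad\ell_2=\ell_{\pi_2}^{h+15p}.$$

Let $\widehat Y(\nu)$ be the maximum in (16) for $\widehat a$ and $\pi_1$. Since $\widehat a(u)-\widehat a(z_2)=\langle p,z_2-u\rangle$,

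$$\ell_{\pi_2}^h(u)=\ell_2(u)+15\big(\widehat a(z_2)-\widehat a(u)\big).\tag{25}$$

By (21) and the definition of $\widehat Y$,

$$\widehat a(z_2)\le U_1+2\nu R_1(z_2)+Y_1(\nu)+\widehat Y(\nu).\tag{26}$$

A superscript $+$ refers to the state after one complete repetition in Algorithm 3. For trials that are not executed, we set $\zeta=W=0$.

**Step 1. Proof of (22).** Identity (25) gives

$$a_0-\ell_{\pi_0}^h=\tfrac{15}{16}(\widehat a-\ell_1)+\tfrac1{16}(a_2-\ell_2).$$

The estimation error of the first recursive call does not appear here, and that of the second is divided by 16. Since $R_0=\frac{15}{16}R_1+\frac1{16}R_2$, we have $Y_0(\nu)\le\widehat Y(\nu)+Y_2(\nu)/16$. By (16) and the induction hypothesis,

$$\mathbb EY_0(\nu)\le\Big(2+\frac{K_1}4\Big)\frac{\sigma^2}{\nu m}.\tag{27}$$

If a repetition keeps $(\pi,a)$, then $Y$ is unchanged. If it replaces them, then $R_{\pi^+}=\frac14R_\pi+\frac34R_\tau$, and pointwise on $Q$,

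$$|a^+-\ell_{\pi^+}^h|\le\frac14\Big(\frac\nu2R_\pi+Y(\nu/2)\Big)+\frac34\Big(\frac\nu6(R_\pi+R_\tau)+W(\nu/6)\Big).$$

In this case $Y^+(\nu)\le\frac14Y(\nu/2)+W(\nu/6)$.

Put $Y^*(\nu)=\sup_{i\ge0}4^{-i}Y(2^{-i}\nu)$, so that $Y^*(\nu)\ge Y(\nu)$ and $Y^*(\nu)\ge\frac14Y^*(\nu/2)$. In either case, one repetition increases $Y^*(\nu)$ by at most

$$\sum_{i\ge0}4^{-i}W(2^{-i}\nu/6).$$

By Lemma 3, this sum has mean at most $C\sigma^2/(\nu m)$. Bounding the supremum in $Y_0^*$ by a sum and using (27), we find that the output satisfies

$$\mathbb EY(\nu)\le\Big(4+\frac{K_1}2+Cr\Big)\frac{\sigma^2}{\nu m}.$$

Here $C$ does not depend on $K_1$, so (22) holds for a sufficiently large $K_1$.

**Step 2. Proof of (23).** Apply (21) to the recursive outputs with parameter $8\nu$. Since $\omega(2\nu m)\le\omega(\nu m)$,

$$U_i\le8\nu\rho_i+\Delta\omega(\nu m)+T_i(8\nu),\qquad i=1,2.$$

We also have $U_0\le\frac{15}{16}\widehat a(z_2)_++\frac1{16}U_2$. Inequality (26) and the definition of $\rho_0$ now give

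$$T_0(\nu)\le\tfrac{15}{16}T_1(8\nu)+\tfrac1{16}T_2(8\nu)+Y_1(\nu)+\widehat Y(\nu).$$

Consequently,

$$\mathbb ET_0(\nu)\le\Big(\frac{K_2}2+4K_1+2\Big)\frac{\sigma^2}{\nu m}.\tag{28}$$

We claim that every complete repetition satisfies

$$T^+(\nu)\le T(\nu)+128\zeta^2/\nu.\tag{29}$$

If $U\rho=0$, then $T^+=T$. Otherwise a trial is executed, and there are two cases.

*Case 1: $e\ge\lambda\rho$.* Recall that $U^+\le U$ and $\rho^+=\rho/2$. If $U\le\nu\rho/2$, then $T^+(\nu)=0$. If not, then $\lambda>\nu/16$, and (18) and (8) give

$$U^+\le8\lambda\rho\le8e\le\Delta\omega(\nu m)+128\zeta^2/\nu.$$

*Case 2: $e<\lambda\rho$.* The algorithm did not stop, so $\Sigma\le\rho$. By (19), $\max_ua_\tau(u)\le U/4+2\zeta\sqrt\rho$. Step 4 of Algorithm 3 keeps the better candidate, and therefore

$$U^+\le\frac7{16}U+\frac32\zeta\sqrt\rho\le\frac7{16}U+\frac{\nu\rho}{16}+\frac{9\zeta^2}\nu\le\frac{\nu\rho}2+\Delta\omega(\nu m)+T(\nu)+\frac{9\zeta^2}\nu.$$

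This proves (29). By (28) and (29), the output satisfies

$$\mathbb ET(\nu)\le\Big(\frac{K_2}2+4K_1+2+Cr\Big)\frac{\sigma^2}{\nu m}.$$

Thus (23) holds for a sufficiently large $K_2$.

**Step 3. Proof of (24).** From now on, $C$ may include the fixed constants $K_1$ and $K_2$, but it does not depend on $K_3$.

*The initial radius.* Take $\nu=\mu/64$. Lemma 1(c) with both designs equal to $\pi_1$, together with convexity of $R_1$, gives $\ell_1(z_1)\ge\mu R_1(z_1)-\delta/2$. Hence

$$\widehat a(z_1)\ge-\delta/2-\widehat Y(\nu).\tag{30}$$

Lemma 1(c) for $\pi_1$ and $\pi_2$, convexity and (25) give

$$\mu R_1(z_2)+\mu R_2(z_1)\le\ell_1(z_2)+\ell_2(z_1)+15\widehat a(z_2)-15\widehat a(z_1)+\delta.$$

Estimate the first two terms on the right by (21), the third by (26), and the fourth by (30). This yields

$$(\mu-31\nu)R_1(z_2)\le16U_1+U_2+16Y_1(\nu)+Y_2(\nu)+30\widehat Y(\nu)+9\delta.$$

Here $\mu-31\nu\ge\mu/2$ and $U_i\le\nu\rho_i+\Delta\omega(\nu m/4)+T_i(\nu)$. Taking expectations and using (8), (16), (22) and (23), we obtain

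$$\mu\,\mathbb ER_1(z_2)\le\mu\,\mathbb E(\rho_1+\rho_2)+C\varepsilon_j.$$

By the induction hypothesis,

$$\mu\,\mathbb E\rho_0\le16\mu\,\mathbb E(\rho_1+\rho_2)+C\varepsilon_j\le(32\cdot4^qK_3+C)\varepsilon_j.\tag{31}$$

*The radius at an early stop.* Suppose that Algorithm 3 stops in step 3. The current state is then the output, and the last trial satisfies $e<\lambda\rho$ and $\Sigma>\rho$. Now take $\nu=\mu/9$. By (21) and (19),

$$\ell_\pi^h(\bar\tau)=\sum_{k=1}^mw_k\ell_\pi^h(y_k)\le U+\nu\Sigma+Y(\nu),\qquad\ell_\tau^h(\bar\pi)\le2\lambda\Sigma+\frac{2\zeta\Sigma}{\sqrt\rho}.$$

Lemma 1(a) and (c) therefore imply

$$\mu\Sigma\le\Big(\nu+2\lambda+\frac{2\zeta}{\sqrt\rho}\Big)\Sigma+U+Y(\nu)+\delta+\mu w_{m+1}D^2.$$

By Lemma 1(d), (8) and $w_{m+1}\le m^{-q}$, the last two terms are at most $C\varepsilon_j$. Multiply the inequality by $\rho/\Sigma<1$ and use $2\lambda\rho=U/4$ to get

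$$\mu\rho\le\nu\rho+\tfrac54U+2\zeta\sqrt\rho+Y(\nu)+C\varepsilon_j.$$

Substitute the bound on $U$ from (21), and note that $\frac94\nu=\frac\mu4$ and $2\zeta\sqrt\rho\le\mu\rho/4+4\zeta^2/\mu$. We arrive at

$$\tfrac12\mu\rho\le\tfrac54T(\nu)+Y(\nu)+4\zeta^2/\mu+C\varepsilon_j.\tag{32}$$

Here $T$ and $Y$ belong to the output state, so (22) and (23) apply to them. The variable $\zeta^2$ of the last trial is at most the sum of the corresponding variables over all $r$ trials. Thus the event of an early stop contributes at most $C\varepsilon_j$ to $\mu\,\mathbb E\rho$.

*Conclusion of the induction.* Without an early stop, the output radius is $2^{-r}\rho_0$. Since $2^r=64\cdot4^q$, inequality (31) gives

$$\mu\,\mathbb E\rho\le2^{-r}\mu\,\mathbb E\rho_0+C\varepsilon_j\le\Big(\frac{K_3}2+C\Big)\varepsilon_j.$$

This proves (24) for a sufficiently large $K_3$.

**Step 4. The final estimate.** Apply (21) with $h=0$ and $\nu=\mu$:

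$$\max_u\{\ell_\pi^0(u)-\mu R_\pi(u)\}\le\mu\rho+\Delta\omega(\mu m)+T(\mu)+Y(\mu).$$

By (22)–(24), the right-hand side has mean at most $C\varepsilon_j$. For $j=j(N)$ we have $m\ge N/(40r)$, and (8) gives (10). □

## Appendix C. The proof of Theorem 2

(i) Let $B(y,x)$ be the middle expression in (11). Then $B\ge0$ and $B(x,x)\le\delta$. Direct expansion gives

$$\langle G(x)-G(y),x-y\rangle=B(y,x)+B(x,y)-B(x,x)-B(y,y),$$

$$\langle G(y)-G(x),y-z\rangle=B(y,x)+B(z,y)-B(z,x)-B(y,y).$$

The first identity implies (6) with $2\delta$ in place of $\delta$. For $0\le v\le D^2$ and $t>0$,

$$4M\sqrt v\le\frac t2v+\frac{8M^2}t,\qquad Lv\le\frac t2v+LD^2\Big(\frac{2L}t\Big)^q,$$

where the second inequality follows by considering $t\ge2L$ and $t<2L$ separately. The second identity therefore implies (7) with

$$\omega(t)=2\delta+\frac{16M^2}t+2LD^2\Big(\frac{2L}t\Big)^q.$$

This function satisfies (8).

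For any design $\pi$, averaging $B(x,\bar\pi)\ge0$ gives

$$f(\bar\pi)\le f_\delta(\bar\pi)+\delta\le\sum_x\pi(x)f(x)+\delta.$$

Also, by (11), $f(x)\le f(u)+\langle G(x),x-u\rangle-\mu V(u,x)+\delta$. Hence

$$f(\bar\pi)-f(u)\le\ell_\pi^0(u)-\mu R_\pi(u)+2\delta\qquad\forall u\in Q.$$

Theorem 1 now yields (12).

(ii) We verify (11) with $f_\delta=f$ and $\delta=L=0$. Its left inequality is (1). For the right inequality, put $x_t=x+t(y-x)$ and

$$\alpha(t)=\langle G(x_t)-G(x),y-x\rangle,\qquad\beta(t)=\langle\nabla d(x_t)-\nabla d(x),y-x\rangle.$$

Both functions are nonnegative and nondecreasing, with $\int_0^1\alpha=B(y,x)$ and $\int_0^1\beta=V(y,x)$. Applying (2) at $x$ and at $x_t$, we get

$$t\alpha(t)\le M\sqrt{2V(x,x_t)}+M\sqrt{2V(x_t,x)}\le2M\sqrt{t\beta(t)}.$$

Thus $\alpha(t)\le2M\sqrt{2\beta(t)}$ for $t\ge1/2$. Monotonicity of $\alpha$ and Jensen's inequality give

$$B(y,x)\le2\int_{1/2}^1\alpha(t)\,dt\le2M\Big(4\int_{1/2}^1\beta(t)\,dt\Big)^{1/2}\le4M\sqrt{V(y,x)}.$$

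It remains to apply (i) with $q=1$. □

## Appendix D. The proof of Theorem 3

Under the substitutions (13), condition (4) holds with equality. Since

$$\langle G(y)-G(x),y-z\rangle\le2M\|y-z\|,$$

conditions (7) and (8) hold with $\omega(t)=2M^2/t$.

Fix $s>0$, and put $\mu=\kappa s^{\gamma-2}/\Omega$ and $\delta=\kappa s^\gamma$. The inequality $\|v\|^\gamma\ge s^{\gamma-2}\|v\|^2-s^\gamma$ gives

$$f(y)\ge f(x)+\langle G(x),y-x\rangle+\mu d_0(y-x)-\delta/2.\tag{33}$$

Consequently,

$$\langle G(x)-G(y),x-y\rangle\ge\mu\big(d_0(y-x)+d_0(x-y)\big)-\delta.\tag{34}$$

Redefine $D^2=\max_{x,y\in Q}d_0(y-x)$. The function $d_0$ is 1-strongly convex and has minimum value $0$ at the origin, so $V(y,x)\le d_0(y-x)\le D^2$.

All four statements of Lemma 1 remain valid. Statement (a) follows from the last inequality, and (b) follows from 1-strong convexity of $R_\pi$. Averaging (34) gives (c). For (d), combine (34) with (7) for $z=x$ and $t=\mu/2$, and use $V(y,x)\le d_0(y-x)$.

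Appendices A and B use only (4), (5), (7), (8), Lemma 1, the bound $V\le D^2$ and the linearity of $R_\pi$ in $\pi$. Thus (10) holds for the modified method. Averaging (33) and using convexity of $f$, we conclude that

$$\mathbb Ef(\widehat x_N)-f_*\le C\Big(\kappa s^\gamma+\frac{\Omega(M^2+\sigma^2)}{\kappa s^{\gamma-2}N}\Big).$$

The method does not depend on $s$, so we may choose $s^{2\gamma-2}=\Omega(M^2+\sigma^2)/(\kappa^2N)$. If $M=\sigma=0$, let $s\to0$ instead. □

## Appendix E. The proof of Theorem 4

We use the standard device of hiding a slope in rare oracle answers. Put $\alpha=8\varepsilon\le1/2$ and $K=\lfloor1/(4\alpha^2)\rfloor\ge1$. Suppose that on $f_0$ the method stops within $K$ calls with probability greater than $1/2$.

A point of $Q$ has at most $4/\alpha^2$ coordinates exceeding $\alpha/2$. In a run with at most $K$ calls, the number of coordinates that exceed $\alpha/2$ at some query or at the output is therefore at most

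$$4(K+1)/\alpha^2\le2/\alpha^4\le n/4.$$

By averaging, there is an index $i$ with the following property. With probability greater than $3/8$, the method stops within $K$ calls on $f_0$, and all its queries and its output satisfy $x_i\le\alpha/2$.

Define $f_i(x)=\psi(x_i)+\frac12\sum_{k\ne i}x_k^2$, where $\psi(0)=0$ and

$$\psi'(t)=\begin{cases}t-\alpha,&t\le\alpha/2,\\[2pt]-\frac\alpha2+\frac\alpha2\big(t-\frac\alpha2\big),&t\ge\alpha/2.\end{cases}$$

This function is $\frac\alpha2$-strongly convex and 2-Lipschitz on $Q$. Let $\mathbf e_i$ be the $i$th basis vector, and put $s=1-\alpha/2\in[3/4,1]$. Every $x\in Q$ with $x_i\le\alpha/2$ satisfies

$$f_i(x)-f_i(\mathbf e_i)\ge\psi(\alpha/2)-\psi(1)=\frac\alpha2s-\frac\alpha4s^2\ge\frac{15\alpha}{64}>\varepsilon.$$

Equip $f_i$ with the following oracle. If $x_i>\alpha/2$, it returns the exact gradient. Otherwise, independently at each call, it returns $x$ with probability $1-\alpha^2$ and $x-\mathbf e_i/\alpha$ with probability $\alpha^2$. In the latter region its mean is $x-\alpha\mathbf e_i=\nabla f_i(x)$, and its variance is $1-\alpha^2\le1$.

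Couple the runs on $f_0$ and $f_i$ through the internal randomness of the method. With probability at least $(1-\alpha^2)^K\ge3/4$, independently of that randomness, none of the first $K$ oracle draws selects the rare answer. Hence, with probability greater than $\frac38\cdot\frac34>\frac14$, the two runs coincide and return a point with $x_i\le\alpha/2$. Such a point is not an $\varepsilon$-solution for $f_i$, which contradicts the assumed guarantee. □
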